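\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Adv}{\mathrm{Adv}^{\pm}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the stability of learned dictionaries\\ over unobserved sparse supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dictionary can be identified from data that exhibit only a few of its sparse supports. We ask how accurately a dictionary fitted to those supports must represent signals on all the others. For orthogonal dictionaries, we show that small errors are amplified on an unobserved support by exactly the general adversary bound of a Boolean function defined by the observed supports. Up to a constant, this is the function's quantum query complexity. A one-sided version of the bound controls the amplification for overcomplete dictionaries, with no constraint on the learned dictionary except its size. We then determine, up to constant factors, the least amplification attainable with $m$ atoms, sparsity $k$, and $r$ observed supports per atom. The lower bound holds for all parameters, and matching designs are constructed when $m$ and $k$ are powers of two. At linear sparsity, logarithmically many supports identify the dictionary, but bounded amplification takes polynomially many. At growing sublinear sparsity, it takes a fixed power of the number of all supports.
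\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} coding explains a signal as a combination of $k$ columns, or atoms, of an $n\times m$ dictionary $A$. Part of its appeal is that atoms can be recombined. A dictionary learned from some combinations ought to represent combinations that never occurred in the data.

The classical uniqueness theorems \cite{Georgiev,Aharon,HS} use data on all $\binom mk$ supports. Garfinkle and Hillar \cite{GH} showed that far fewer suffice, even with noise. It is enough that the supports form a regular hypergraph in which those containing any given atom intersect in that atom alone. The $m$ cyclic intervals of length $k$ are an example.

Their guarantee bounds the error one atom at a time. On a new support, however, the errors of $k$ atoms may reinforce one another. Starting from error $\varepsilon$ on each observed subspace, \cite[Lem.~1]{GH} yields at best an error of order $r\sqrt k\,\varepsilon$ on a new one, where $r$ is the degree of the hypergraph. Other work does not settle the matter. The recovery theorem of Peng, Kleinberg and Garg \cite{PKG} also concerns individual atoms. Generalization bounds such as \cite{VMB} draw test signals from the training distribution. Experiments on unseen combinations point to the learned dictionary as the bottleneck \cite{BP}.

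Here, we characterize the amplification and find the hypergraphs that minimize it, up to constants. The answer comes from a game. An atom $j$ is hidden, we may ask whether $j\in S$ for any observed support $S$, and we must decide whether $j$ lies in a new support $T$. For orthogonal dictionaries, the amplification at $T$ is proportional to the number of questions that a quantum algorithm needs.

To state the problem, write $\cA_S$ for the span of the columns of $A$ indexed by $S$, and likewise $\cB_S$ for a matrix $B$. The gap between subspaces is
\[
d(U,V):=\max\{\dist(u,V):u\in U,\ \|u\|\le1\}.
\]
All norms are Euclidean or spectral. We use two standard facts \cite[Sec.~III]{GH}: $d(U,V)<1$ implies $\dim U\le\dim V$, and $d$ is symmetric on subspaces of equal dimension.

\begin{definition}\label{def:omega}
The \textbf{error} of $B\in\mathbb R^{n\times m}$ on a $k$-set $S\subseteq[m]$ is
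\[
\err_S(B):=\min_{|\bar S|=k}d(\cA_S,\cB_{\bar S}).
\]
Given a family $\cH$ of observed $k$-sets and a $k$-set $T$, put
\begin{equation}\label{eq:omega}
\omega_T(\varepsilon):=\sup\{\err_T(B):\err_S(B)\le\varepsilon\text{ for all }S\in\cH\},
\qquad \omega(\varepsilon):=\max_{|T|=k}\omega_T(\varepsilon).
\end{equation}
\end{definition}

The constraint in \eqref{eq:omega} is the hypothesis of \cite[Lem.~1]{GH} for a learned dictionary with $m$ columns. It does not assume that $B$ is well conditioned or close to $A$.

\begin{problem}
Determine the amplification $\omega(\varepsilon)/\varepsilon$ in terms of $\cH$, and find its least value for a given number of observed supports.
\end{problem}

Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:proofs} derives them from four lemmas, three of which are proved in the Appendix. Sec.~\ref{sec:discussion} describes what remains open.

\section{Results}\label{sec:results}

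Throughout, $2\le k\le m/2$, and the symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. Following \cite{GH}, a hypergraph has the \emph{singleton intersection property} (SIP) if, for each $j$, its members containing $j$ intersect in $\{j\}$. A \emph{design of degree $r$} is a hypergraph $\cH\subseteq\binom{[m]}k$ with the SIP in which every $j$ lies in exactly $r$ members. Thus $r\ge2$ and $|\cH|=rm/k$.

Let $P_S$ be the coordinate projection onto $S$. For an $m\times m$ matrix $E$, set
\[
\partial_SE:=P_{S^c}EP_S,\qquad |E|_\cH:=\max_{S\in\cH}\|\partial_SE\|.
\]

\begin{definition}
For a family $\cH$ of subsets of $[m]$ with the SIP, let
\begin{equation}\label{eq:Gamma}
\Gamma_T(\cH):=\max\{\|\partial_TE\|:|E|_\cH\le1\},\qquad \Gamma(\cH):=\max_{|T|=k}\Gamma_T(\cH).
\end{equation}
\end{definition}

These numbers are finite, since the SIP gives $|E_{ij}|\le|E|_\cH$ for $i\ne j$. Replacing $E$ by $\partial_TE$ does not increase $|E|_\cH$, so we may assume $E=\partial_TE$ in \eqref{eq:Gamma}. Seminorms like $|\cdot|_\cH$ are familiar from distance formulas for operator algebras \cite{Arveson,DP}.

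Identify each atom $j$ with its incidence string $(1_{j\in S})_{S\in\cH}$. A function $f$ on a set of atoms is then a function of bit strings. Its \emph{general adversary bound} $\Adv(f)$, due to H{\o}yer, Lee and \v Spalek \cite{HLS}, is the largest norm of a real symmetric matrix $G$ that is supported on the pairs with $f(i)\ne f(j)$ and satisfies
\[
\|\partial_SG+\partial_{S^c}G\|\le1\quad\text{for all }S\in\cH .
\]
For symmetric $G$, this condition is just $|G|_\cH\le1$. Let $Q(f)$ be the number of quantum queries to the string needed to compute $f$ with probability at least $2/3$. Lee et al.\ \cite[Thm.~1.1]{LMRSS}, extending work of Reichardt \cite{Reichardt}, proved that for every function $f$ on a set of bit strings,
\begin{equation}\label{eq:LMRSS}
Q(f)\asymp\Adv(f).
\end{equation}
Write $f_T(j):=1_{j\in T}$.

\begin{theorem}\label{thm:exact}
Let $A$ be an orthogonal $m\times m$ matrix and $\cH$ a design. For every $k$-set $T$,
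\[
\lim_{\varepsilon\to0}\omega_T(\varepsilon)/\varepsilon=\Gamma_T(\cH)\ \ge\ \Adv(f_T),
\]
with equality if $\cH$ is closed under complements. If $B$ in \eqref{eq:omega} is also required to be orthogonal, the limit equals $\Adv(f_T)$ for every design.
\end{theorem}

We turn to dictionaries that may be overcomplete. Assume from now on that $A$ satisfies the spark condition, and scale it so that
\begin{equation}\label{eq:spark}
\|Ax\|\ge\|x\|\quad\text{for all $2k$-sparse }x.
\end{equation}
Put $\kappa:=\|A\|$ and $\kappa_0:=\max_{|S|=k}\|AP_S\|$, so that $1\le\kappa_0\le\kappa$.

We also need a covering number. Let $\tau=\tau(\cH)$ be the least number such that every $k$-set $T$ admits weights $\lambda_S\ge0$, $S\in\cH$, with
\begin{equation}\label{eq:cover}
\sum_S\lambda_S\le\tau,\qquad \sum_{S\ni j}\lambda_S\le1\ \text{ for all $j$, with equality for }j\in T.
\end{equation}
Giving weight $1/r$ to each support that meets $T$ shows that $\tau\le\min\{k,m/k\}$.

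\begin{theorem}\label{thm:general}
For every such $A$ and every design $\cH$ of degree $r$,
\[
\frac{\min\{1,\Gamma(\cH)\varepsilon\}}{8\kappa^2}\ \le\ \omega(\varepsilon)\ \le\ 64\kappa^2\big(\Gamma(\cH)+\sqrt\tau\big)\varepsilon .
\]
The lower bound holds for all $\varepsilon>0$, and the upper bound for $\varepsilon<1/(3\kappa_0\sqrt r)$.
\end{theorem}

For the cyclic intervals, the atom-by-atom estimate is at best of order $k^{3/2}$. The true amplification is much smaller, but it is unbounded.

\begin{corollary}\label{cor:cyclic}
The design of cyclic intervals of length $k$ has
\[
\Gamma\asymp\Gamma+\sqrt\tau\asymp\sqrt{\min\{k,m/k\}}+\log k.
\]
\end{corollary}

This growth is invisible in individual atoms. Each $\{j\}$ is the intersection of two intervals, so for $A=I$ and small $\varepsilon$, every normalized column of $B$ is within $\sqrt2\,\varepsilon$ of a coordinate axis.

Our main result optimizes over designs. Let $\nu:=k^2/m$, the mean overlap of two random supports. Given an integer $r\ge2$, let $t_0>\nu$ be the solution of $(t_0/\nu)^{t_0}=r$. Its order is $\nu+\log r/\log(2+\nu^{-1}\log r)$. Put
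\[
t:=\min\{k,\max\{1,t_0\}\}.
\]
With $\ell:=\log_2k$ and $w:=r-1$, define
\[
\Lambda(k,r):=
\begin{cases}
w\,k^{1/(2w)}, & w\le\ell,\\[2pt]
1+\dfrac{\ell}{\log_2(2w/\ell)}, & w>\ell,
\end{cases}
\qquad\qquad
\Gamma^*:=\sqrt{k/t}+\Lambda(k,r).
\]
Roughly, the first term of $\Gamma^*$ is the cost of finding an observed support that contains the hidden atom. The second is the cost of identifying the atom within that support.

\begin{theorem}\label{thm:optimal}
Fix $m$, $k$ and $r\ge2$.

\textbf{Lower bound:} Every design of degree at most $r$ has $\Gamma(\cH)\gtrsim\Gamma^*$. Moreover, for every $A$ satisfying \eqref{eq:spark} and every $\varepsilon>0$,
\[
\omega(\varepsilon)\gtrsim\kappa_0^{-2}\min\{1,\Gamma^*\varepsilon\}.
\]

\textbf{Upper bound:} If $m$ and $k$ are powers of two and $(m/k)^{r-1}\ge k$, some design of degree at most $r$ has $\Gamma(\cH)\lesssim\Gamma^*$. For this design, every $A$ satisfying \eqref{eq:spark}, and $\varepsilon<1/(3\kappa_0\sqrt r)$,
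\[
\omega(\varepsilon)\lesssim\kappa^2\,\Gamma^*\varepsilon .
\]
If $r\ge k$, then $\kappa$ may be replaced by $\kappa_0$.
\end{theorem}

The last assertion covers compressed sensing matrices, for which $\kappa_0$ is bounded although $\kappa$ may be large. The condition $(m/k)^{r-1}\ge k$ is nearly necessary for a design to exist at all. The $k$ atoms in one support have distinct incidence strings, so a design of degree $r$ has $k\le\binom{|\cH|-1}{r-1}\le(2em/k)^{r-1}$.

The lower bound also controls the extra term in Thm.~\ref{thm:general}. Since $t_0\le\max\{e\nu,\ln r\}$ and $\tau\le k/\max\{1,\nu\}$, every design has $\sqrt\tau\lesssim\Gamma\sqrt{\log r}$. When $k^2\ge m\log r$, it has $\sqrt\tau\lesssim\Gamma$.

\begin{corollary}\label{cor:bounded}
Let $m$ and $k$ be powers of two, with $k\to\infty$.
\begin{enumerate}
\item If $m/k$ is bounded, there are designs with $O(\log m)$ supports, and all of them have $\Gamma=\Omega(\log m)$. Bounded $\Gamma$ is attainable if and only if $m^{\Omega(1)}$ supports are allowed.
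\item If $m/k\to\infty$, bounded $\Gamma$ is attainable if and only if $\binom mk^{\Omega(1)}$ supports are allowed.
\end{enumerate}
\end{corollary}

These statements about subspaces apply to finite datasets when the noise is small. Suppose the data satisfy the hypotheses of \cite[Thm.~1]{GH}. Suppose also that, for each $S\in\cH$, the signals with support exactly $S$ include a $\frac12$-net of the unit sphere of $\cA_S$. Let $B$ fit every signal within $\varepsilon$ using $k$-sparse codes. For small enough $\varepsilon$, the code recovery bound of that theorem forces all signals in one net to use the same $k$ columns of $B$. Hence $\err_S(B)\le2\varepsilon$. Conversely, $\err_S(B)\le\varepsilon$ gives a fit within $\varepsilon$ to every unit signal in $\cA_S$.

\section{Proofs}\label{sec:proofs}

We first match the columns of $B$ with those of $A$. The following lemma is proved in the Appendix.

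\begin{lemma}\label{lem:match}
Let $\cH$ be a design of degree $r$, and let $\err_S(B)\le\varepsilon<1/(3\kappa_0\sqrt r)$ for all $S\in\cH$. After a permutation of the columns of $B$, we have $\dim\cB_S=k$ and $d(\cB_S,\cA_S)\le\varepsilon$ for all $S\in\cH$.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:exact}]
We may take $A=I$. In this proof only, $O(\cdot)$ may depend on $m$.

Let $B=I+E$ with $\|E\|$ small. For $z$ supported in a $k$-set $S$, we have $\dist(Bz,\cA_S)=\|(\partial_SE)z\|$ and $\|Bz\|=(1+O(\|E\|))\|z\|$. Any other $k$ columns of $B$ span a space at gap $1-O(\|E\|)$ from $\cA_S$. Hence
\begin{equation}\label{eq:linear}
\err_S(I+E)=(1+O(\|E\|))\,\|\partial_SE\|.
\end{equation}

Now let $B$ be admissible in \eqref{eq:omega}. Apply Lem.~\ref{lem:match}, and scale the columns to unit length with $B_{jj}\ge0$. For $i\ne j$, some $S\in\cH$ contains $j$ and omits $i$, so $|B_{ij}|\le\varepsilon$. Thus $B=I+E$ with $\|E\|=O(\varepsilon)$, and \eqref{eq:linear} gives $\err_T(B)\le(1+O(\varepsilon))\Gamma_T\varepsilon$. Conversely, take $E$ optimal in \eqref{eq:Gamma} and $B=I+\theta E$ for a suitable $\theta=(1-O(\varepsilon))\varepsilon$. This proves the first limit.

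Let $\cH'$ consist of the members of $\cH$ and their complements. The symmetric matrices in the definition of $\Adv(f_T)$ have the form $E+E^\top$ with $E=\partial_TE$, and $\|E+E^\top\|=\|E\|$. For such $E$,
\[
\partial_S(E\pm E^\top)=\partial_SE\pm(\partial_{S^c}E)^\top .
\]
The two terms occupy disjoint rows and disjoint columns, so $|E\pm E^\top|_\cH=|E|_{\cH'}$. Therefore $\Adv(f_T)=\Gamma_T(\cH')\le\Gamma_T(\cH)$, with equality if $\cH'=\cH$.

Finally, if $B=I+E$ is orthogonal, then
\[
\|\partial_SE\|=d(\cB_S,\cA_S)=d(\cA_S,\cB_S)=\|\partial_{S^c}E\|.
\]
The upper estimate above then holds with $\Gamma_T(\cH')$ in place of $\Gamma_T(\cH)$. It is attained to first order by the orthogonal matrix $\exp(\theta(E-E^\top))$, where $E=\partial_TE$ is optimal for $\Gamma_T(\cH')$.
\end{proof}

For overcomplete $A$, a change of basis no longer reduces the problem to coordinate subspaces. We instead work inside each observed support and then average.

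\begin{definition}
Let $K=K(\cH)$ be the least constant such that $\|X-\diag X\|\le K|X|_\cH$ whenever $X=P_SXP_S$ for some $S\in\cH$. Here $\diag X$ is the diagonal part of $X$.
\end{definition}

Let $X=P_SXP_S$. For a partition $\mathcal P$ of $S$, put $\Phi_{\mathcal P}X:=\sum_{U\in\mathcal P}P_UXP_U$. Comparing entries gives
\[
X-\Phi_{\mathcal P}X=\sum_{U\in\mathcal P}\partial_UX=4\,\mathbb E\,\partial_VX,
\]
where $V$ is a uniformly random union of parts. The terms of the sum occupy disjoint columns. Thus
\begin{align}
\|X-\Phi_{\mathcal P}X\|&\le\sqrt{|\mathcal P|}\,\max_{U\in\mathcal P}\|\partial_UX\|,\label{eq:parts}\\
\|X-\Phi_{\mathcal P}X\|&\le4\max_{V}\|\partial_VX\|.\label{eq:cuts}
\end{align}
Note that $\partial_TX$ depends only on the \emph{trace} $T\cap S$. Since $m\ge2k$, every subset of $S$ is the trace of a $k$-set. Applying \eqref{eq:cuts} to the partition into singletons gives $K\le4\Gamma$.

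\begin{lemma}\label{lem:glue}
Let $\Pi_S$ be the orthogonal projection onto $\cA_S$, and put
\[
C:=2K\min\{\kappa,\kappa_0\sqrt\tau\}+\sqrt\tau .
\]
Let $F\in\mathbb R^{n\times m}$ and $\delta:=\max_{S\in\cH}\|(I-\Pi_S)FP_S\|$. For every $k$-set $T$, there is a diagonal matrix $D$ with $\|(F-AD)P_T\|\le C\delta$.
\end{lemma}

\begin{proof}
For $S\in\cH$, write $FP_S=AX_S+R_S$, where $X_S=P_SX_SP_S$ and $R_S=(I-\Pi_S)FP_S$. For $S,S'\in\cH$,
\[
A(X_S-X_{S'})P_{S\cap S'}=(R_{S'}-R_S)P_{S\cap S'}.
\]
The range of $X_S-X_{S'}$ consists of $2k$-sparse vectors, so \eqref{eq:spark} gives $\|(X_S-X_{S'})P_{S\cap S'}\|\le2\delta$. Setting the rows in $S'$ to zero leaves $\partial_{S'}X_S$. Hence $|X_S|_\cH\le2\delta$, and $Y_S:=X_S-\diag X_S$ has norm at most $2K\delta$.

Take weights as in \eqref{eq:cover}, and put $D=\sum\lambda_S\diag X_S$, $Y=\sum\lambda_SY_S$ and $R=\sum\lambda_SR_S$. Then $(F-AD)P_T=(AY+R)P_T$. Every unit vector $v$ has $\sum\lambda_S\|P_Sv\|^2\le1$. So for unit vectors $u,v$, the Cauchy--Schwarz inequality gives
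\[
\|Rv\|\le\delta\sum\lambda_S\|P_Sv\|\le\sqrt\tau\,\delta,\qquad
|\langle u,Yv\rangle|\le2K\delta\sum\lambda_S\|P_Su\|\|P_Sv\|\le2K\delta .
\]
Thus $\|AY\|\le2K\kappa\delta$. Also $\|AY_S\|\le2K\kappa_0\delta$, so the estimate used for $R$ gives $\|AY\|\le2K\kappa_0\sqrt\tau\,\delta$.
\end{proof}

Taking $A=I$ in Lem.~\ref{lem:glue}, we obtain
\begin{equation}\label{eq:sandwich}
K/4\le\Gamma\le2K+\sqrt\tau .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:general}]
For the upper bound, since $K\le4\Gamma$, it suffices to prove
\begin{equation}\label{eq:upper}
\omega(\varepsilon)\le8\kappa_0C\varepsilon .
\end{equation}
As $\omega\le1$, we may assume $\kappa_0C\varepsilon\le1/8$. Permute the columns of an admissible $B$ by Lem.~\ref{lem:match}, and scale them so that $\|B_j\|=\|A_j\|$. Put $M:=\max_{|T|=k}\|BP_T\|$ and $\eta:=C\varepsilon M$. We have $\|(I-\Pi_S)BP_S\|\le\varepsilon M$ for $S\in\cH$. So for each $T$, Lem.~\ref{lem:glue} gives a diagonal $D$ with $\|(B-AD)P_T\|\le\eta$.

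Comparing column lengths and using $\|A_j\|\ge1$, we get $\big||D_{jj}|-1\big|\le\eta$ for $j\in T$. Hence
\[
M\le\kappa_0(1+\eta)+\eta\le\kappa_0+M/4.
\]
It follows that $\eta\le\frac43\kappa_0C\varepsilon\le\frac16$. Every $y\in\cA_T$ equals $ADx$ for some $x$ supported in $T$ with $\|x\|\le\frac65\|y\|$. Then $\|y-Bx\|\le\eta\|x\|\le2\kappa_0C\varepsilon\|y\|$, which proves \eqref{eq:upper}.

For the lower bound, let $E=\partial_TE$ have $|E|_\cH\le1$ and $\|E\|=\gamma>0$. We show that
\begin{equation}\label{eq:lower}
\omega_T(\varepsilon)\ge\min\{1,\gamma\varepsilon\}/(8\kappa^2).
\end{equation}
Choose a unit vector $x$ supported in $T$ with $\|Ex\|=\gamma$. By \eqref{eq:spark}, $\dist(A_i,\cA_T)\ge1$ for $i\notin T$. If the rows of $E$ are given independent random signs, the mean of $\dist(AEx,\cA_T)^2$ is
\[
\sum_{i\notin T}(Ex)_i^2\dist(A_i,\cA_T)^2\ge\gamma^2 .
\]
Signs change neither $|E|_\cH$ nor $\|E\|$, so we may assume $\dist(AEx,\cA_T)\ge\gamma$.

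Put $\theta:=\min\{\varepsilon/(2\kappa),1/(4\kappa\gamma)\}$ and $B:=A(I+\theta E)$. Then $\|Bz\|\ge\frac34\|z\|$ for $k$-sparse $z$, so any $k$ columns of $B$ are independent. For $z$ supported in $S\in\cH$, we have $\dist(Bz,\cA_S)\le\theta\kappa\|z\|$. Hence $\err_S(B)\le\varepsilon$.

On the other hand, $\|Bx\|\le2\kappa$, so $d(\cB_T,\cA_T)\ge\theta\gamma/(2\kappa)$. If $\bar T\ne T$ is a $k$-set, any $j\in\bar T\setminus T$ has $B_j=A_j$, so $d(\cB_{\bar T},\cA_T)\ge1/\kappa$. This proves \eqref{eq:lower}. Taking $\gamma=\Gamma$ completes the proof.
\end{proof}

If $E$ has at most $k$ nonzero rows, every use of $\kappa$ in this argument bounds $A$ on a $k$-sparse vector. In that case \eqref{eq:lower} holds with $\kappa_0$ in place of $\kappa$.

Two further lemmas, both proved in the Appendix, give Thm.~\ref{thm:optimal}.

\begin{lemma}\label{lem:query}
Fix any $k\ge2$ distinct bit strings of a common length, each of Hamming weight at most $r-1$. A quantum algorithm that identifies each of them with probability at least $2/3$ makes $\gtrsim\Lambda(k,r)$ queries.
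\end{lemma}

The closest earlier bound is due to Farhi, Goldstone, Gutmann and Sipser \cite{FGGS}: $Q$ queries identify at most $\frac32\sum_{a\le Q}\binom Na$ strings of length $N$. Here $N$ is about $rm/k$ and may be arbitrarily large, so we need a bound in terms of weight alone. Kothari's tight bound for oracle identification \cite{Kothari} concerns the hardest set of strings of a given size, whereas Lem.~\ref{lem:query} applies to every set.

\begin{lemma}\label{lem:design}
If $m$ and $k$ are powers of two and $(m/k)^{r-1}\ge k$, there is a design of degree at most $r$ with $\tau\lesssim k/t$ and $K\lesssim\Gamma^*$. If $r\ge k$, it can be chosen with $K\lesssim1$.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:optimal}]
The upper bounds follow from Lem.~\ref{lem:design}, \eqref{eq:sandwich} and \eqref{eq:upper}. For the lower bounds, we treat the two terms of $\Gamma^*$ separately. For each, we find a matrix $E=\partial_TE$ with at most $k$ nonzero rows, with $|E|_\cH\le1$, and with norm at least a constant times that term. Then \eqref{eq:Gamma} and the $\kappa_0$ version of \eqref{eq:lower} finish the proof.

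Fix $S\in\cH$. With the coordinate $S$ deleted, the incidence strings of its $k$ atoms are distinct and have weight at most $r-1$. Apply Lem.~\ref{lem:query} and \eqref{eq:LMRSS} to the identity function on these strings. We obtain $X=P_SXP_S$ with zero diagonal, $|X|_\cH\le1$ and $\|X\|\gtrsim\Lambda$. By \eqref{eq:cuts}, some $k$-set $T$ has $\|\partial_TX\|\gtrsim\Lambda$. Take $E=\partial_TX$.

For the other term, suppose that a set $V$ of size $v\le k$ meets each member of $\cH$ in at most $s$ points. The matrix $X=1_V1_V^\top$ has $|X|_\cH\le\sqrt{sv}$. Choose $T$ with $|T\cap V|=\lfloor v/2\rfloor$. Then $E=\partial_TX/\sqrt{sv}$ satisfies $|E|_\cH\le1$ and
\begin{equation}\label{eq:spread}
\|E\|\ge\lfloor v/2\rfloor/\sqrt{sv}.
\end{equation}

To find $V$, put $s=\lceil6t_0\rceil$ and select each atom independently with probability $k/m$. Discard a selected atom $j$ if some support containing $j$ contains at least $s$ other selected atoms. Given that $j$ is selected, this has probability at most
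\[
r\binom ks(k/m)^s\le r(e\nu/s)^s\le r(e/6)^s(\nu/t_0)^{t_0}\le1/2 .
\]
So for some outcome at least $k/2$ atoms remain, and no support contains more than $s$ of them. Take $v=\lceil k/2\rceil$. If $k\ge3$ and $t_0\le k$, then $s\le7t$ and \eqref{eq:spread} gives $\|E\|\gtrsim\sqrt{k/t}$. Otherwise $k/t\le2$, and the term $\Lambda\ge1$ already suffices.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:cyclic}]
Apply \eqref{eq:spread}, with $s=1$, to $\min\{k,\lfloor m/k\rfloor\}$ points spaced $k$ apart. This gives $\Gamma\gtrsim\sqrt{\min\{k,m/k\}}\ge\sqrt\tau$. By \eqref{eq:sandwich}, it remains to show that $K\asymp\log k$.

The traces of intervals on $S=[k]$ are its prefixes and suffixes. As in the lower bound for ordered search \cite{HNS}, take $X_{ij}=1/|i-j|$ for distinct $i,j\in S$, and zero elsewhere. Each nonzero block $\partial_UX$ with $U$ a trace is a reordered submatrix of the Hilbert matrix, so $|X|_\cH\le\pi$. Testing on the constant vector gives $\|X\|\gtrsim\log k$.

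Conversely, bisect $S$ recursively. At each level, the newly separated entries of any $X=P_SXP_S$ form blocks with disjoint rows and columns. Each block is a submatrix of $\partial_UX$ for a prefix or suffix $U$. Summing over levels gives $K\le\lceil\log_2k\rceil$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:bounded}]
If $m/k$ is bounded, so is $k/t\le m/k$, and $|\cH|=\Theta(r)$. Thm.~\ref{thm:optimal} supplies a design with $r\le1+\log_2k$. We have $\Lambda=\Omega(\log k)$ for $r=O(\log k)$, and $\Lambda$ is bounded exactly when $r=k^{\Omega(1)}$.

If $m/k\to\infty$, then $k/t$ is bounded exactly when $t_0\ge\theta k$ eventually for some constant $\theta>0$, that is, when $r\ge(\theta m/k)^{\theta k}$. This is equivalent to $rm/k=\binom mk^{\Omega(1)}$, and it makes $\Lambda$ bounded as well.
\end{proof}

\section{Discussion}\label{sec:discussion}

Identifying the atoms of a dictionary and representing new combinations of them place different demands on the data. The SIP suffices for the first task. The accuracy of the second depends on how quickly the observed supports locate a hidden atom, and Thm.~\ref{thm:optimal} gives the best accuracy that a given number of supports can ensure. The connection with quantum queries enters the proof: through \eqref{eq:LMRSS}, a bound on polynomials yields a badly extrapolating dictionary for every small design.

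Several questions remain. We do not know whether the term $\sqrt\tau$ in Thm.~\ref{thm:general} can always be removed, although it costs at most a factor of order $\sqrt{\log r}$. For $r<k$, we do not know whether the optimal amplification depends on $\kappa$ or only on $\kappa_0$. The restriction $\varepsilon<1/(3\kappa_0\sqrt r)$ is used only to match columns and may be improvable. Finally, our errors are worst-case over signals, and $B$ has exactly $m$ columns. Random signals and oversized dictionaries call for separate treatment.

\begin{thebibliography}{99}

\bibitem{Georgiev} P.~Georgiev, F.~Theis, and A.~Cichocki, ``Sparse component analysis and blind source separation of underdetermined mixtures,'' \emph{IEEE Trans. Neural Netw.}, vol.~16, 2005.

\bibitem{Aharon} M.~Aharon, M.~Elad, and A.~Bruckstein, ``On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them,'' \emph{Linear Algebra Appl.}, vol.~416, 2006.

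\bibitem{HS} C.~Hillar and F.~Sommer, ``When can dictionary learning uniquely recover sparse data from subsamples?'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{GH} C.~Garfinkle and C.~Hillar, ``On the uniqueness and stability of dictionaries for sparse representation of noisy signals,'' arXiv:1606.06997.

\bibitem{PKG} K.~Peng, J.~Kleinberg, and N.~Garg, ``A testable theory of atomic features,'' arXiv:2610.05794.

\bibitem{VMB} D.~Vainsencher, S.~Mannor, and A.~Bruckstein, ``The sample complexity of dictionary learning,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.

\bibitem{BP} V.~Barin-Pacela, S.~Joshi, I.~Camacho, S.~Lacoste-Julien, and D.~Klindt, ``Stop probing, start coding: Why linear probes and sparse autoencoders fail at compositional generalisation,'' arXiv:2603.28744.

\bibitem{Arveson} W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.

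\bibitem{DP} K.~Davidson and S.~Power, ``Failure of the distance formula,'' \emph{J. London Math. Soc.}, vol.~32, 1985.

\bibitem{HLS} P.~H{\o}yer, T.~Lee, and R.~\v Spalek, ``Negative weights make adversaries stronger,'' in \emph{Proc. STOC}, 2007.

\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~Reichardt, R.~\v Spalek, and M.~Szegedy, ``Quantum query complexity of state conversion,'' in \emph{Proc. FOCS}, 2011, arXiv:1011.3020.

\bibitem{Reichardt} B.~Reichardt, ``Reflections for quantum query algorithms,'' in \emph{Proc. SODA}, 2011.

\bibitem{FGGS} E.~Farhi, J.~Goldstone, S.~Gutmann, and M.~Sipser, ``How many functions can be distinguished with $k$ quantum queries?'' arXiv:quant-ph/9901012.

\bibitem{Kothari} R.~Kothari, ``An optimal quantum algorithm for the oracle identification problem,'' arXiv:1311.7685.

\bibitem{HNS} P.~H{\o}yer, J.~Neerbek, and Y.~Shi, ``Quantum complexities of ordered searching, sorting, and element distinctness,'' \emph{Algorithmica}, vol.~34, 2002.

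\bibitem{Beals} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, vol.~48, 2001.

\bibitem{Aaronson} S.~Aaronson, ``Limitations of quantum advice and one-way communication,'' \emph{Theory Comput.}, vol.~1, 2005.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{NN} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, vol.~22, 1993.

\end{thebibliography}

\section{Appendix}

The first proof follows the counting argument of \cite[Lem.~4]{GH}, with a direct estimate in place of angles between subspaces.

\begin{proof}[Proof of Lem.~\ref{lem:match}]
Let $\pi(S)$ attain the minimum defining $\err_S(B)$. Since $\varepsilon<1$, the columns indexed by $\pi(S)$ are independent and $d(\cB_{\pi(S)},\cA_S)\le\varepsilon$.

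Take $S_0,\dots,S_p\in\cH$ with $p\le r$. Put $J=\bigcap_aS_a$ and $\bar J=\bigcap_a\pi(S_a)$. For a unit vector $b\in\cB_{\bar J}$, choose $x_a$ supported in $S_a$ with $\|b-Ax_a\|\le\varepsilon$. By \eqref{eq:spark}, $\|x_0-x_a\|\le2\varepsilon$, so
\[
\|P_{J^c}x_0\|^2\le\sum_{a=1}^p\|P_{S_a^c}x_0\|^2\le4r\varepsilon^2 .
\]
Hence $d(\cB_{\bar J},\cA_J)\le(1+2\kappa_0\sqrt r)\varepsilon<1$, and therefore $|\bar J|\le|J|$.

Any $r+1$ distinct members of $\cH$ have empty intersection. So each column index lies in $\pi(S)$ for at most $r$ supports $S$. Since $\sum_S|\pi(S)|=mr$, it does so for exactly $r$. These $r$ supports have nonempty intersection, so they are all the supports containing some atom $j$. By the SIP their intersection is $\{j\}$, so no second column corresponds to $j$. This bijection between columns and atoms takes $\pi(S)$ to $S$.
\end{proof}

The next proof uses the polynomial method \cite{Beals} and, as in \cite{Aaronson}, V.~A.~Markov's inequality \cite{BE}. We need the following consequence of that inequality. If a real polynomial $h$ of degree at most $D$ has $|h|\le1$ on $[-1,1]$, then $|h^{(a)}|\le D^{2a}/(2a-1)!!$ there. By rescaling, if $|h|\le1$ on $[0,1]$, then its coefficient of degree $a$ is at most $(2D)^{2a}/(2a)!$ in absolute value.

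\begin{proof}[Proof of Lem.~\ref{lem:query}]
Let the algorithm make $Q\ge1$ queries, and identify the strings with sets $Z_1,\dots,Z_k$ of size at most $w=r-1$. By \cite{Beals}, its final state on input $x$ is a multilinear polynomial
\[
\psi(x)=\sum_{|Y|\le Q}c_Y\prod_{i\in Y}x_i
\]
with vector coefficients, and $\|\psi(x)\|=1$ for \emph{every} bit string $x$. There are mutually orthogonal projections $M_j$ with $\|M_j\psi(1_{Z_j})\|^2\ge2/3$.

We first bound the coefficients independently of the string length. Expand $\psi$ about the point $(p,\dots,p)$:
\[
\psi(x)=\sum_{|Y|\le Q}c_Y(p)\prod_{i\in Y}(x_i-p).
\]
Here $c_Y(p)$ is a polynomial of degree at most $Q-|Y|$, and $c_Y(0)=c_Y$. When the bits are independent with mean $p$, the products are orthogonal. Taking the mean of $\|\psi(x)\|^2$ gives
\[
1=\sum_{a=0}^Qh_a(p),\qquad h_a(p):=p^a(1-p)^a\sum_{|Y|=a}\|c_Y(p)\|^2 .
\]
Each $h_a$ is a real polynomial of degree at most $2Q$ with $0\le h_a\le1$ on $[0,1]$. Markov's inequality, applied to its coefficient of $p^a$, yields
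\begin{equation}\label{eq:level}
\sum_{|Y|=a}\|c_Y\|^2\le\frac{(4Q)^{2a}}{(2a)!}.
\end{equation}

Put $u=\min\{w,Q\}$. The vector $\psi(1_{Z_j})$ is a sum of at most $(ew/u)^u$ coefficients $c_Y$, all with $|Y|\le u$. Apply Cauchy--Schwarz, sum over $j$, and use $\sum_j\|M_jc_Y\|^2\le\|c_Y\|^2$. By \eqref{eq:level},
\[
\frac{2k}3\le\Big(\frac{ew}u\Big)^u\sum_{a\le u}\frac{(4Q)^{2a}}{(2a)!}
\le\Big(\frac{ew}u\Big)^u\Big(\frac Qu\Big)^{2u}e^{4u}.
\]
Therefore
\begin{equation}\label{eq:count}
k\le(e^6wQ^2/u^3)^u .
\end{equation}

Suppose $Q\ge w$. If $w\le\ell$, then \eqref{eq:count} reads $Q\ge e^{-3}wk^{1/(2w)}$, as required. If $w>\ell$, then $Q>\ell\ge\Lambda/2$.

Suppose $Q<w$. Then \eqref{eq:count} shows that $z:=\ell/Q$ satisfies $z\le\log_2(e^6zw/\ell)$, so $z\lesssim\log_2(2+w/\ell)$. For $w>\ell$, this and $Q\ge1$ prove the claim. For $w\le\ell$, it gives $\ell\lesssim Q<w$. Then $k^{1/(2w)}\lesssim1$, and so $\Lambda\lesssim\ell\lesssim Q$.
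\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:design}]
Recall that $w=r-1$ and $k=2^\ell$. In each construction, $X=P_SXP_S$ for a member $S$ of the design, and $|X|_\cH\le1$.

If $t\le16\max\{1,\nu\}$, every design has $\tau\le\min\{k,m/k\}\lesssim k/t$. It then suffices to arrange $K\lesssim\Lambda$, which the first two constructions do.

\emph{Subcubes, for $w\le50\ell$.} Put $u=\min\{w,\ell\}$ and $s=\lceil\ell/u\rceil$. The hypothesis $(m/k)^w\ge k$ gives $\ell+s\le\log_2m$. Label the atoms by bit strings of length $\log_2m$, and cover $[\ell+s]$ by at most $u+1$ distinct $s$-subsets $I_a$. For each $a$, partition the atoms according to their bits in $I_a$ and their bits beyond position $\ell+s$. The parts have size $k$, and together they form a design of degree at most $u+1$. For $r=2$ and $m=k^2$, this is the grid of \cite{GH}.

Each partition cuts $S$ into at most $2^s$ pieces. By \eqref{eq:parts}, the associated map $\Phi_a$ satisfies $\|X-\Phi_aX\|\le2^{s/2}$. These maps are contractions whose composition is $\diag$. Telescoping gives $K\le(u+1)2^{s/2}\lesssim\Lambda$.

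\emph{Halvings, for $w>50\ell$.} We use a small-bias set \cite{NN}. Put $\mu=\sqrt{5\ell/w}$, and choose $z_1,\dots,z_w\in\mathbb F_2^{\ell+1}$ such that
\[
\beta(y):=\frac1w\sum_a(-1)^{z_a\cdot y}\quad\text{satisfies}\quad|\beta(y)|\le\mu\ \text{ for all }y\ne0.
\]
By Hoeffding's inequality, a random choice fails with probability at most $4ke^{-5\ell/2}<1$. Divide $[m]$ into intervals of length $2k$, called blocks, and identify each with $\mathbb F_2^{\ell+1}$. Every nonzero $z_a$ splits each block in half according to the value of $z_a\cdot j$. The distinct halves form a regular hypergraph of degree at most $w$. It has the SIP because $\mu<1$.

Work in the block containing $S$. Let $U_a$ be diagonal with entries $(-1)^{z_a\cdot j}$, and let $Y=X-\diag X$. Both halves of the block are supports, so $\|Y-U_aYU_a\|\le2$. The map $\Psi(Y)=\frac1w\sum_aU_aYU_a$ is a contraction, and thus $\|Y-\Psi^pY\|\le2p$ for every positive integer $p$. Also, $\Psi$ multiplies the entry $(i,j)$ by $\beta(i+j)$. Since $Y$ has at most $k^2$ nonzero entries, each of size at most one, we get $\|\Psi^pY\|\le k\mu^p$. Take $p=\lceil\ell/\log_2(1/\mu)\rceil$. Since $\log_2(1/\mu)\ge\frac14\log_2(2w/\ell)$, we conclude that $K\le2p+1\lesssim\Lambda$.

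\emph{Unions of cells, for $t>16\max\{1,\nu\}$.} Choose a power of two $s\in(t/8,t/4]$, and put $c=k/s$ and $g=s^2/\nu$. Then $c\ge4$, $s>2$, and $g$ is a multiple of $s$ with $g\ge2s$. Since $m=c^2g$, we may divide $[m]$ into $c$ equal intervals, called groups, and each group into $g$ intervals of length $c$, called cells.

Let $\cH$ consist of all unions of $s$ cells from one group, together with the residue classes modulo $m/k$. It is regular. Since $s\le t_0/4$, its degree is
\[
\binom{g-1}{s-1}+1\le\binom gs\le(es/\nu)^s\le(t_0/\nu)^{t_0/4}=r^{1/4}.
\]
It has two properties, which together imply the SIP:
\begin{enumerate}
\item[(a)] Given at most $s$ cells in one group, some support contains any prescribed subcollection of them and avoids the rest. This holds because $g\ge2s$.
\item[(b)] A residue class meets each group in $s$ points and each cell in at most one. This holds because groups have length $sm/k$ and $c\le m/k$.
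\end{enumerate}
If a $k$-set $T$ meets $n_i$ cells in group $i$, it is covered by $\sum_i\lceil n_i/s\rceil\le2c$ disjoint supports. Hence $\tau\le2c\lesssim k/t$.

Suppose $S$ is a union of cells. By (a) and \eqref{eq:cuts}, the entries of $X$ joining different cells form a matrix of norm at most $4$. By (b), within one cell each column of $X-\diag X$ has norm at most one, so that block has norm at most $\sqrt c$.

Suppose instead that $S$ is a residue class. By (a) and (b), every subset of $S$ lying in one group is a trace of a support. By \eqref{eq:parts}, the entries joining different groups form a matrix of norm at most $\sqrt c$. By \eqref{eq:cuts}, the off-diagonal entries within one group form a matrix of norm at most $4$. The two cases give $K\le4+\sqrt c\lesssim\sqrt{k/t}$.

\emph{The case $r\ge k$.} Here $\Lambda\lesssim1$, so only the last construction needs changing. Since $K\le k$ for every design, we may assume that $k$ exceeds a large absolute constant. Let $\cH_0$ be the halving design with sparsity $c$ and $\lfloor\sqrt r\rfloor$ vectors $z_a$. Its blocks lie inside groups, and $K(\cH_0)\lesssim1$ because $c\le k\le r$.

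Each nonzero $z_a$ partitions every group into $g$ sets of size $c$, which now serve as cells. Let $\cH$ consist of all unions of $s$ cells from one group and one partition. This family is invariant under simultaneous translation within the blocks, and under permutations of blocks that respect the division into groups. It is therefore regular, and its degree is at most $r^{1/2}r^{1/4}\le r$. Property (a) holds for each partition. So $\cH$ inherits the SIP from $\cH_0$, and $\tau\le2c$ as before.

Given $S\in\cH$, the entries of $X$ joining different cells of $S$ again form a matrix of norm at most $4$. A cell $U$ of $S$ meets at most two cells of any other partition. By (a), every trace of $\cH_0$ on $U$ is therefore a trace of $\cH$, so $|P_UXP_U|_{\cH_0}\le1$. It follows that $K(\cH)\le4+K(\cH_0)\lesssim1$.
\end{proof}

\end{document}
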